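\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\q}{\hat q}
\newcommand{\rr}{\hat r}
\newcommand{\ha}{\hat a}
\newcommand{\w}{\widehat\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\av}{\mathrm{int}}
\newcommand{\meas}{\mathrm{meas}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\dir}{\mathrm{d}}
\newcommand{\scv}{\mathrm{sc}}
\newcommand{\hil}{\mathcal H}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

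\title{\textsc{R\'enyi divergences and error exponents for fermionic quasi-free states with singular symbols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known formulas for the error exponents of discriminating two translation-invariant quasi-free fermionic states require both symbols to be bounded away from zero and the identity, which rules out ground states. We remove this assumption for the Chernoff, the direct and the Stein exponents. In any lattice dimension, with any finite number of modes per site, and for every pair of symbols, these exponents are given by the i.i.d.\ formulas with the divergences averaged over the torus. The same averages give the regularized relative entropy and all regularized R\'enyi $(\alpha,z)$-divergences with $\alpha\in(0,1)$. We prove the corresponding formula for the strong converse exponent for an arbitrary null hypothesis, provided that the symbol of the alternative satisfies a logarithmic integrability (Szeg\H o) condition. Among alternatives whose symbol almost nowhere has $0$ or $1$ as an eigenvalue, this condition is also necessary for the formula to hold for all null hypotheses. The formulas extend to quasi-free states without gauge invariance, and they yield a necessary and sufficient condition for super-exponential discrimination.
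\end{abstract}

\tableofcontents

\section{Introduction}

In binary state discrimination, a system is prepared either in a state $\rho$ (the null hypothesis) or in a state $\sigma$ (the alternative), and a test $0\le T\le I$ is used to decide which. The test errs with probability $\ep_0(T):=\Tr\rho(I-T)$ in the first case and $\ep_1(T):=\Tr\sigma T$ in the second. When many independent copies are available, the asymptotics of these errors is well understood. If $\ep_0$ only has to stay below a constant, then the best exponent of $\ep_1$ is the relative entropy $D$ \cite{HP,ON}. The best exponent of $\ep_0+\ep_1$ is the Chernoff divergence \cite{Aud,NS}. If $\ep_1$ has to vanish with an exponent larger than $r$, then the best exponent of $\ep_0$ (the direct exponent) and that of $1-\ep_0$ (the strong converse exponent) are
\begin{equation}\label{eq:iid}
\dir_r=\sup_{\alpha\in(0,1)}\frac{\alpha-1}{\alpha}\left[r-D_{\alpha,1}\right],\qquad
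\scv_r=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-D_{\alpha,\alpha}\right],
\end{equation}
where $D_{\alpha,1}$ is the Petz-type and $D_{\alpha,\alpha}$ the sandwiched R\'enyi divergence of the two states \cite{ANSzV,Hay07,Nag,MO1}.

For correlated states, \eqref{eq:iid} holds with regularized divergences under suitable differentiability conditions \cite{HMO,MO2}, but these divergences can rarely be computed. Translation-invariant quasi-free states of fermions on $\mathbb Z^\nu$ are an exception. With $d$ modes per site, such a state, if gauge-invariant, is described by a measurable function $\q$ on the torus $\mathbb T^\nu$ whose values are $d\times d$ matrices between $0$ and $I$. Each value $\q(x)$ defines a quasi-free state $\w_{\q(x)}$ of $d$ modes. Given two symbols $\q,\rr$, let $\rho_n,\sigma_n$ be the states of a cube of side $n$, and for a divergence $\Delta$ let
\begin{equation}\label{eq:regint}
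\Delta^{\reg}:=\lim_{n\to+\infty}\frac1{n^\nu}\Delta(\rho_n\|\sigma_n),\qquad
\Delta^{\av}:=\int_{\mathbb T^\nu}\Delta\big(\w_{\q(x)}\|\w_{\rr(x)}\big)\,dx,
\end{equation}
where $dx$ is the normalized Haar measure. For $d=1$, the identity $\Delta^{\reg}=\Delta^{\av}$ and the resulting error exponents were obtained by Mosonyi, Hiai, Ogawa and Fannes \cite{MHOF} and by Mosonyi and Ogawa \cite{MO2}. Recently, Mar\'oti-Zareczky and Mosonyi \cite{MM} proved them for chains with arbitrary $d$ and for a wide family of R\'enyi divergences. All of these results assume that
\begin{equation}\label{eq:gap}
cI\le\q(x),\rr(x)\le(1-c)I\quad\text{a.e., for some }c>0.
\end{equation}
This excludes every projection-valued symbol, such as a Fermi sea or a filled band. Without \eqref{eq:gap} new behaviour does occur: if $\q=0$ and $\rr=1$ on an interval, then both errors can vanish super-exponentially, as shown by Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ}. A matrix version of this sufficient condition is given in \cite{MM}.

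In this paper we show that \eqref{eq:gap} can be dropped altogether for the orders $\alpha\le1$. For all $\nu$ and $d$ and \emph{every} pair of symbols,
\begin{equation}\label{eq:main1}
D^{\reg}=D^{\av},\qquad D_{\alpha,z}^{\reg}=D_{\alpha,z}^{\av},\qquad\alpha\in(0,1),\ z\in(0,+\infty],
\end{equation}
as identities in $[0,+\infty]$ (Theorem \ref{thm:div}). The direct exponent is
\begin{equation}\label{eq:main2}
\dir_r=\sup_{\alpha\in(0,1)}\frac{\alpha-1}{\alpha}\left[r-D^{\av}_{\alpha,1}\right],
\end{equation}
and the Chernoff bound and Stein's lemma hold as well, the latter with the strong converse property (Theorem \ref{thm:direct}).

For the orders $\alpha>1$ some assumption is needed. We say that $\rr$ satisfies the \emph{Szeg\H o condition} if
\begin{equation}\label{eq:S}
\int\log\det\big[\rr(x)(I-\rr(x))\big]\,dx>-\infty.
\end{equation}
Under \eqref{eq:S}, and with no assumption on $\q$, we prove that $D_{\alpha,z}^{\reg}=D_{\alpha,z}^{\av}$ for all $\alpha>1$ and $z\in(0,+\infty)$, and that
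\begin{equation}\label{eq:main3}
\scv_r=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-D^{\av}_{\alpha,\alpha}\right]
\end{equation}
(Theorems \ref{thm:div} and \ref{thm:sc}). The condition is sharp in the following sense. If $0<\rr<I$ almost everywhere but \eqref{eq:S} fails, then there is a $\q$ for which $\scv_r=0$ at every rate $r$, while the right-hand side of \eqref{eq:main3} tends to infinity with $r$ (Theorem \ref{thm:sharp}).

We also evaluate the regularized measured and hockey-stick R\'enyi divergences, again for all symbols when $\alpha<1$ and under \eqref{eq:S} when $\alpha>1$. The remaining divergences considered in \cite{MM}, the geometric ones and the log-Euclidean ones of order $\alpha>1$, are evaluated only when both symbols satisfy the Szeg\H o condition. The formulas \eqref{eq:main1}, \eqref{eq:main2} and, under \eqref{eq:S}, \eqref{eq:main3} carry over to states without gauge invariance, with the integrals suitably interpreted (Theorem \ref{thm:gauge}). Finally, \eqref{eq:main1} identifies all pairs that can be discriminated super-exponentially. They are exactly those for which
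\begin{equation}\label{eq:L}
L(\q,\rr):=-\int\log\det\big[I-(\q(x)-\rr(x))^2\big]\,dx
\end{equation}
is infinite (Corollary \ref{cor:super}).

Adding a little noise to the states and letting it tend to zero gives one of the two inequalities in \eqref{eq:main1}. For the other, one has to show that a vanishing fraction of the modes cannot contribute to the exponent, and Theorem \ref{thm:sharp} shows that this can happen when $\alpha>1$. For $\alpha<1$, the question concerns the small singular values of the non-self-adjoint matrix $Q_n^sR_n^t+(I-Q_n)^s(I-R_n)^t$, where $Q_n,R_n$ are the block Toeplitz matrices of the symbols. Our main observation is that these singular values are comparable, up to powers and uniformly in the dimension, with the eigenvalues of $I-(Q_n-R_n)^2$. Since $Q_n-R_n$ is again a block Toeplitz matrix, those are controlled by convexity.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:szego} contains the comparison of singular values and the resulting Szeg\H o-type theorem. The regularized divergences and the error exponents are obtained in Section \ref{sec:renyi}, and super-exponential discrimination is discussed in Section \ref{sec:super}.

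\section{Preliminaries}\label{sec:prelim}

\subsection{General}

Logarithms are natural, $\log0:=-\infty$, $y_\pm:=\max\{\pm y,0\}$ and $\log^+y:=(\log y)_+$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\mathsf s_1(X)\le\mathsf s_2(X)\le\dots$ for the singular values of a matrix $X$.

For states $\rho,\sigma$ on a finite-dimensional Hilbert space and $z\in(0,+\infty)$, the R\'enyi $(\alpha,z)$-divergence \cite{AD} is
\[
D_{\alpha,z}(\rho\|\sigma):=\frac{\psi_{\alpha,z}(\rho\|\sigma)}{\alpha-1},\qquad
\psi_{\alpha,z}(\rho\|\sigma):=\log\Tr\big(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\big)^z.
\]
Here $\alpha\in(0,1)$, or $\alpha>1$ and $\sigma$ is invertible. For invertible $A,B$ put
\[
G_{\alpha,\infty}(A\|B):=e^{\alpha\log A+(1-\alpha)\log B},\qquad
G_{\alpha,\geo}(A\|B):=B^{1/2}(B^{-1/2}AB^{-1/2})^\alpha B^{1/2}.
\]
The log-Euclidean and the geometric R\'enyi divergences $D_{\alpha,\gamma}$, $\gamma\in\{\infty,\geo\}$, are defined by $\psi_{\alpha,\gamma}:=\log\Tr G_{\alpha,\gamma}$. For $\alpha\in(0,1)$, the former extends to all states as
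\begin{equation}\label{eq:var}
(1-\alpha)D_{\alpha,\infty}(\rho\|\sigma)=\min_\tau\{\alpha D(\tau\|\rho)+(1-\alpha)D(\tau\|\sigma)\},
\end{equation}
where $D$ is the Umegaki relative entropy. For invertible states the minimizer is proportional to $G_{\alpha,\infty}(\rho\|\sigma)$ \cite{MO3}.

We use the following standard facts. Let $\bar\alpha:=\max\{\alpha,1-\alpha\}$. The divergences $D$, $D_{\alpha,\bar\alpha}$ \cite{FL} and, for $\alpha<1$, $D_{\alpha,\infty}$ are non-negative, lower semicontinuous, additive on tensor products and non-increasing under channels. As $\alpha\nearrow1$, $D_{\alpha,1}$ increases to $D$. For non-orthogonal states, $\alpha\mapsto\psi_{\alpha,1}$ is smooth and convex on $(0,1)$. For invertible $\sigma$, $\alpha\mapsto\psi_{\alpha,\alpha}$ is smooth and convex on $(1,+\infty)$ \cite{MO1}.

\subsection{Block Toeplitz operators}

Fix $\nu,d\in\mathbb N$ and let $\Lambda_n:=\{0,\dots,n-1\}^\nu$. Integrals without limits are over $\mathbb T^\nu$ with the normalized Haar measure, and $|E|$ is the measure of $E\subseteq\mathbb T^\nu$. A function $\ha\in L^\infty(\mathbb T^\nu,\mathbb C^{d\times d})$ defines a translation-invariant operator $A$ on $\ell^2(\mathbb Z^\nu)\otimes\mathbb C^d$ with blocks
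\[
A_{j,k}=a_{j-k}:=\int e^{-i\langle j-k,x\rangle}\ha(x)\,dx.
\]
Let $P_n$ be the projection onto $\ell^2(\Lambda_n)\otimes\mathbb C^d$, and let $[\ha]_n$ be the compression of $A$ to this subspace. In terms of the unit vectors $e_x:=n^{-\nu/2}(e^{-i\langle k,x\rangle})_{k\in\Lambda_n}$,
\begin{equation}\label{eq:toep}
[\ha]_n=n^\nu\int\pr{e_x}\otimes\ha(x)\,dx.
\end{equation}
A \emph{symbol} is a measurable $\q$ with $0\le\q\le I$. Throughout, $\q$ and $\rr$ are symbols, $Q_n:=[\q]_n$ and $R_n:=[\rr]_n$.

\subsection{Fermionic systems}

Let $\hil$ be finite-dimensional, let $\Gamma(\hil)$ be its antisymmetric Fock space, and let $\Gamma(A):=\bigoplus_kA^{\wedge k}$. Then $\Gamma$ is multiplicative, $\Gamma(A)^s=\Gamma(A^s)$ for $A>0$, and $\Tr\Gamma(A)=\det(I+A)$. For $0\le Q\le I$, the gauge-invariant quasi-free state with symbol $Q$ is determined by
\[
\omega_Q\big(a(\phi_1)^*\cdots a(\phi_k)^*a(\chi_l)\cdots a(\chi_1)\big)=\delta_{kl}\det\{\ip{\chi_i}{Q\phi_j}\}_{i,j=1}^k.
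\]
Its density $\w_Q$ depends continuously on $Q$, and $\w_{Q\oplus Q'}=\w_Q\otimes\w_{Q'}$ under the natural identification. For $0<Q<I$,
\begin{equation}\label{eq:dens}
\w_Q=\det(I-Q)\,\Gamma(W_Q),\qquad W_Q:=\frac Q{I-Q}.
\end{equation}
For $0<Q,R<I$ and $\gamma\in\{\infty,\geo\}$, it is shown in \cite[Section 4.1]{MM} that
\begin{align}
D(\w_Q\|\w_R)&=\Tr Q(\log Q-\log R)+\Tr(I-Q)\big(\log(I-Q)-\log(I-R)\big),\label{eq:Dqf}\\
\psi_{\alpha,\gamma}(\w_Q\|\w_R)&=\Tr\big[\alpha\log(I-Q)+(1-\alpha)\log(I-R)+\log\big(I+G_{\alpha,\gamma}(W_Q\|W_R)\big)\big],\label{eq:psiqf}
\end{align}
and that $G_{\alpha,\infty}(\w_Q\|\w_R)$ is proportional to a quasi-free state.

For $\delta\in(0,1/2)$ let $Q^{(\delta)}:=(1-2\delta)Q+\delta I$. There is a channel, independent of $Q$, that maps $\w_Q$ to $\w_{Q^{(\delta)}}$. It appends the state $\w_{I/2}$ and restricts the result to the modes $\sqrt{1-2\delta}\,\phi\oplus\sqrt{2\delta}\,\phi$, $\phi\in\hil$.

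The states to be discriminated are $\rho_n:=\w_{Q_n}$ and $\sigma_n:=\w_{R_n}$, and we use the notation \eqref{eq:regint} for the $\psi$ quantities too. An identity involving $\Delta^{\reg}$ includes the assertion that the limit exists.

\section{Szeg\H o-type theorems for singular symbols}\label{sec:szego}

For operators $X_n$ on $\ell^2(\Lambda_n)\otimes\mathbb C^d$, write $X_n\sim\ha$ if $\sup_n\|X_n\|<+\infty$ and $\|X_n-[\ha]_n\|_2^2=o(n^\nu)$. The first lemma is a convenient form of the limit theorems in \cite[Section 3]{MHOF} and \cite[Section 3]{MM}.

\begin{lemma}\label{lem:calc}
The relation $\sim$ is preserved by linear combinations, adjoints and products, and by continuous functions when $X_n$ and $\ha$ are self-adjoint. If $X_n\sim\ha$, then $n^{-\nu}\Tr X_n\to\int\Tr\ha$ and
\begin{equation}\label{eq:usc}
\limsup_{n\to+\infty}n^{-\nu}\log|\det X_n|\le\int\log|\det\ha|.
\end{equation}
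\end{lemma}

\begin{proof}
Since $\sum_k\|a_k\|_2^2<+\infty$, dominated convergence gives
\[
n^{-\nu}\|(I-P_n)AP_n\|_2^2=\sum_k\|a_k\|_2^2\,\frac{\#((\Lambda_n+k)\setminus\Lambda_n)}{n^\nu}\to0.
\]
Hence $[\hat b]_n[\ha]_n\sim\hat b\ha$, which settles products. Continuous functions follow by uniform polynomial approximation. The limit of the traces follows from $\Tr[\ha]_n=n^\nu\int\Tr\ha$ and the Cauchy--Schwarz inequality. In particular, for every $\eta>0$,
\begin{equation}\label{eq:trunc}
n^{-\nu}\sum_j\log\max\{\mathsf s_j(X_n),\eta\}\to\int\sum_j\log\max\{\mathsf s_j(\ha),\eta\}.
\end{equation}
Letting $\eta\searrow0$ gives \eqref{eq:usc} by monotone convergence.
\end{proof}

The second lemma is a two-variable form of the classical Berezin--Lieb inequality.

\begin{lemma}\label{lem:jensen}
Let $F(Q,R)\in[0,+\infty]$ be defined for all $0\le Q,R\le I$ on finite-dimensional spaces. Assume that $F$ is lower semicontinuous, jointly convex, unitarily invariant and additive on direct sums. Then $F(Q_n,R_n)\le n^\nu\int F(\q,\rr)$ for every $n$.
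\end{lemma}

\begin{proof}
Put $x_k:=x+2\pi k/n$. For each $x$, the vectors $e_{x_k}$, $k\in\Lambda_n$, form an orthonormal basis. By \eqref{eq:toep}, $Q_n$ is the average over $x$ of $\sum_k\pr{e_{x_k}}\otimes\q(x_k)$, and likewise for $R_n$. Jensen's inequality gives $F(Q_n,R_n)\le\int\sum_kF(\q(x_k),\rr(x_k))\,dx$.
\end{proof}

The lemma applies to $\Tr g(Q-R)$ and to $\Tr g(R)$ for any non-negative, lower semicontinuous, convex $g$. Together with \eqref{eq:usc}, it gives Szeg\H o's classical theorem in the form
\begin{equation}\label{eq:szego}
\inf_nn^{-\nu}\log\det R_n=\lim_{n\to+\infty}n^{-\nu}\log\det R_n=\int\log\det\rr .
\end{equation}

For $s,t,\lambda>0$ and $0\le Q,R\le I$, let
\[
M_\lambda(Q,R):=\lambda Q^sR^t+(I-Q)^s(I-R)^t,\qquad K(Q,R):=I-(Q-R)^2.
\]
The next lemma is the key estimate.

\begin{lemma}\label{lem:key}
For all $s,t,\lambda>0$ there are $C,\theta>0$ with the following property. For all $0\le Q,R\le I$ on any finite-dimensional space, the operators $M=M_\lambda(Q,R)$ and $K=K(Q,R)$ satisfy
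\begin{equation}\label{eq:key}
\mathsf s_j(K)\le C\,\mathsf s_j(M)^\theta,\qquad\mathsf s_j(M)\le C\,\mathsf s_j(K)^\theta\qquad\text{for every }j.
\end{equation}
\end{lemma}

\begin{proof}
By the min-max principle, it is enough to prove $\|Kv\|\le C\|Mv\|^\theta$ and $\|Mv\|\le C\|Kv\|^\theta$ for unit vectors $v$. We use two facts. The first is the identity
\begin{equation}\label{eq:Kid}
K=B^2+2Q(I-Q)+2R(I-R),\qquad B:=Q+R-I.
\end{equation}
For the second, let $p>0$ and let $f$ be a real H\"older continuous function on $[0,1]$ with $f(0)=f(1)=0$. Then $f(y)^2\le C_1(y(1-y))^{p\kappa}$ for some $C_1>0$ and $\kappa\in(0,1]$. By H\"older's inequality, for $0\le X\le I$ and any vector $u$,
\begin{equation}\label{eq:holder}
\|f(X)u\|^2\le C_1\|u\|^{2-2\kappa}\ip u{(X(I-X))^pu}^\kappa.
\end{equation}

In each half of the proof we fix a number $\ep\in[0,1+\lambda]$, and write $u\approx u'$ if $\|u-u'\|\le C'\ep^{\theta'}$ with constants $C',\theta'>0$ depending only on $s,t,\lambda$.

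First let $\ep:=\|Mv\|$. Put $A_1:=\lambda Q^s$, $A_0:=(I-Q)^s$ and $N:=(A_0+A_1)^{-1}$. These operators commute, and $\|N\|\le2^s/\min\{1,\lambda\}$. Let
\[
a:=R^tv,\qquad b:=(I-R)^tv,\qquad w:=N(a-b).
\]
Since $Mv=A_1a+A_0b$, we have
\begin{equation}\label{eq:ab}
a=A_0w+NMv,\qquad b=-A_1w+NMv.
\end{equation}
Taking the inner product of these two vectors gives
\[
\ip v{(R(I-R))^tv}+\lambda\ip w{(Q(I-Q))^sw}=\ip ab+\ip w{A_0A_1w}=O(\ep).
\]
Both terms on the left are non-negative, so both are $O(\ep)$. Applying \eqref{eq:holder} to $(R,v)$ and to $(Q,w)$, we get
\[
a\approx Rv,\quad b\approx(I-R)v,\quad R(I-R)v\approx0,\qquad QA_0w\approx0,\quad(I-Q)A_1w\approx0.
\]
With \eqref{eq:ab}, this yields $QRv\approx0$ and $(I-Q)(I-R)v\approx0$. Therefore
\begin{align*}
Bv&=QRv-(I-Q)(I-R)v\approx0,\\
Q(I-Q)v&=(I-Q)QRv+Q(I-Q)(I-R)v\approx0,
\end{align*}
and $Kv\approx0$ by \eqref{eq:Kid}.

Now let $\ep:=\|Kv\|$. By \eqref{eq:Kid}, each of $\|Bv\|^2$, $\ip v{Q(I-Q)v}$ and $\ip v{R(I-R)v}$ is at most $\ep$. Using \eqref{eq:holder} for $(R,v)$ and then $Bv\approx0$,
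\[
R^tv\approx Rv\approx(I-Q)v,\qquad(I-R)^tv\approx(I-R)v\approx Qv.
\]
Hence $Mv\approx\lambda Q^s(I-Q)v+(I-Q)^sQv$, and this is $\approx0$ by \eqref{eq:holder} for $(Q,v)$.
\end{proof}

\begin{theorem}\label{thm:szego}
For all symbols $\q,\rr$ and all $s,t,\lambda>0$,
\[
\lim_{n\to+\infty}n^{-\nu}\log|\det M_\lambda(Q_n,R_n)|=\int\log|\det M_\lambda(\q,\rr)|\in[-\infty,+\infty).
\]
The limit is finite if and only if $L(\q,\rr)<+\infty$.
\end{theorem}

\begin{proof}
Let $M_n:=M_\lambda(Q_n,R_n)$ and $\hat m:=M_\lambda(\q,\rr)$. By \eqref{eq:key} applied at each point of the torus, the integral is finite exactly when $L(\q,\rr)$ is. By Lemma \ref{lem:calc}, $M_n\sim\hat m$. Thus \eqref{eq:usc} gives the upper bound, and it completes the proof if $L(\q,\rr)=+\infty$.

Assume that $L(\q,\rr)<+\infty$. For $\eta>0$, the function
\[
g_\eta(y):=\frac1\theta\log^+\frac{C\eta^\theta}{1-y^2}
\]
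is non-negative, lower semicontinuous and convex on $[-1,1]$. The first inequality in \eqref{eq:key} and Lemma \ref{lem:jensen} give
\[
\sum_j\log^+\frac\eta{\mathsf s_j(M_n)}\le\Tr g_\eta(Q_n-R_n)\le n^\nu\int\Tr g_\eta(\q-\rr).
\]
Since $\log y=\log\max\{y,\eta\}-\log^+(\eta/y)$, it follows from \eqref{eq:trunc} that
\[
\liminf_{n\to+\infty}n^{-\nu}\log|\det M_n|\ge\int\log|\det\hat m|-\int\Tr g_\eta(\q-\rr).
\]
As $L(\q,\rr)<+\infty$, the last integral tends to $0$ with $\eta$ by dominated convergence.
\end{proof}

\section{R\'enyi divergences and error exponents}\label{sec:renyi}

\subsection{Finite dimension}

For $s,t,z\in(0,+\infty)$, let
\[
\Psi(Q,R):=\log\Tr\big(\w_Q^{s/2}\,\w_R^{\,t}\,\w_Q^{s/2}\big)^z,\qquad h(u):=\log\big(u^z+(1-u)^z\big).
\]
The function $h$ is continuous on $[0,1]$. The following lemma separates $\Psi$ into a determinant and a term that stays bounded when the symbols become singular.

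\begin{lemma}\label{lem:fin}
Let $0\le Q,R\le I$ act on an $m$-dimensional space, and let $M_\lambda:=M_\lambda(Q,R)$. Then $\det M_1\ge0$, and there are $u_1,\dots,u_m\in[0,1]$ such that for all $\lambda>0$,
\[
\det M_\lambda=\det M_1\prod_{j=1}^m(1-u_j+\lambda u_j),\qquad
\Psi(Q,R)=z\log\det M_1+\sum_{j=1}^mh(u_j).
\]
\end{lemma}

\begin{proof}
By continuity and the compactness of $[0,1]^m$, we may assume that $0<Q,R<I$. Let $y_1,\dots,y_m$ be the eigenvalues of $W_Q^{s/2}W_R^tW_Q^{s/2}$, and let $c:=\det(I-Q)^s\det(I-R)^t$. From $M_\lambda=(I-Q)^s(I+\lambda W_Q^sW_R^t)(I-R)^t$ we get $\det M_\lambda=c\prod_j(1+\lambda y_j)$. From \eqref{eq:dens} we get $e^{\Psi(Q,R)}=c^z\prod_j(1+y_j^z)$. Take $u_j:=y_j/(1+y_j)$.
\end{proof}

\begin{rem}
The R\'enyi divergences need not be jointly convex in the symbols, so Lemma \ref{lem:jensen} cannot in general be applied to them directly. Let $Q=\operatorname{diag}(1,0)$, let $p\in(0,1)$, and let $R_\pm$ project onto $(\sqrt p,\pm\sqrt{1-p})$. Then $D_{\alpha,1}(\w_Q\|\w_{R_\pm})=-(\log p)/(1-\alpha)$. At $(R_++R_-)/2$ the value is $-2\log p$, which is larger when $\alpha<1/2$.
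\end{rem}

\subsection{Regularized R\'enyi divergences}

\begin{lemma}\label{lem:Psi}
For all symbols $\q,\rr$, we have $n^{-\nu}\Psi(Q_n,R_n)\to\int\Psi(\q,\rr)$. The limit is finite if $L(\q,\rr)<+\infty$, and $-\infty$ otherwise.
\end{lemma}

\begin{proof}
Since $h$ is bounded, the case $L(\q,\rr)=+\infty$ follows from Lemma \ref{lem:fin} and Theorem \ref{thm:szego}. Assume that $L(\q,\rr)<+\infty$.

The constant $1$ and the functions $f_\lambda(u):=\log(1-u+\lambda u)$, $\lambda>0$, span a dense subspace of $C[0,1]$. Indeed, expanding at $\lambda=1$ shows that a measure annihilating them has all its moments equal to zero. Given $\eta>0$, choose a finite combination $c_0+\sum_ic_if_{\lambda_i}$ that is uniformly within $\eta$ of $h$. By Lemma \ref{lem:fin}, whenever $\det M_1>0$,
\[
\Big|\Psi(Q,R)-z\log\det M_1-c_0m-\sum_ic_i\log\frac{\det M_{\lambda_i}}{\det M_1}\Big|\le\eta m.
\]
By Theorem \ref{thm:szego}, this applies to $(Q_n,R_n)$ for large $n$, with $m=dn^\nu$, and to $(\q(x),\rr(x))$ for almost every $x$, with $m=d$. The same theorem gives the limits of all the determinant terms. Hence $\Psi(\q,\rr)$ is integrable, and every limit point of $n^{-\nu}\Psi(Q_n,R_n)$ is within $2d\eta$ of its integral.
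\end{proof}

\begin{theorem}\label{thm:div}
Let $\q,\rr$ be arbitrary symbols.
\begin{enumerate}
\item For $\alpha\in(0,1)$ and $z\in(0,+\infty)$, we have $D_{\alpha,z}^{\reg}=D_{\alpha,z}^{\av}$. This value is finite if and only if $L(\q,\rr)<+\infty$.
\item We have $D^{\reg}=D^{\av}$, and $D_{\alpha,\infty}^{\reg}=D_{\alpha,\infty}^{\av}$ for $\alpha\in(0,1)$.
\item If $\rr$ satisfies \eqref{eq:S}, then $D_{\alpha,z}^{\reg}=D_{\alpha,z}^{\av}<+\infty$ for $\alpha>1$ and $z\in(0,+\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is Lemma \ref{lem:Psi} with $s=\alpha/z$ and $t=(1-\alpha)/z$.

(ii) Let $\Delta$ be $D$ or $D_{\alpha,\infty}$, and let $F(Q,R):=\Delta(\w_Q\|\w_R)$. Monotonicity under channels and lower semicontinuity give
\begin{equation}\label{eq:smooth}
F(Q,R)\ge F(Q^{(\delta)},R^{(\delta)})\to F(Q,R)\qquad\text{as }\delta\searrow0.
\end{equation}
Hence it suffices to check the joint convexity of $F$ for $0<Q,R<I$. For $D$, it follows from \eqref{eq:Dqf} and the joint convexity of $\Tr A(\log A-\log B)$. For $D_{\alpha,\infty}$, the minimum in \eqref{eq:var} is attained at a quasi-free state $\w_S$. So $F$ is the minimum over $S$ of a jointly convex function of $(S,Q,R)$, and it is convex. Lemma \ref{lem:jensen} now gives $n^{-\nu}F(Q_n,R_n)\le\Delta^{\av}$.

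In the other direction, \eqref{eq:smooth}, \eqref{eq:Dqf}, \eqref{eq:psiqf} and Lemma \ref{lem:calc} give
\[
\liminf_{n\to+\infty}n^{-\nu}F(Q_n,R_n)\ge\lim_{n\to+\infty}n^{-\nu}F(Q_n^{(\delta)},R_n^{(\delta)})=\int F(\q^{(\delta)},\rr^{(\delta)}).
\]
Let $\delta\searrow0$ and use Fatou's lemma.

(iii) Under \eqref{eq:S}, we have $0<\rr<I$ almost everywhere and $0<R_n<I$. For $0<R<I$, \eqref{eq:dens} gives $\w_R^{-1}=\w_{I-R}/\det[R(I-R)]$. Thus, with $s=\alpha/z$ and $t=(\alpha-1)/z$,
\[
\psi_{\alpha,z}(\w_Q\|\w_R)=\Psi(Q,I-R)-(\alpha-1)\log\det[R(I-R)].
\]
Apply Lemma \ref{lem:Psi} to the pair $(\q,I-\rr)$, and \eqref{eq:szego} to $\rr$ and $I-\rr$. All the limits are finite, because
\[
\det K(\q,I-\rr)=\det(\q+\rr)\det(2I-\q-\rr)\ge\det\rr\,\det(I-\rr).\qedhere
\]
\end{proof}

Let $D_{\alpha,\meas}$ be the supremum of the classical R\'enyi divergence over all measurements, and let $D_{\alpha,\hs}$ be the hockey-stick R\'enyi divergence \cite{HT}. We need three known bounds. By \cite[Section 4.2.2]{MM}, if $\rho,\sigma\ge e^{-b}I$, then
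\begin{equation}\label{eq:measbd}
D_{\alpha,\bar\alpha}-C_\alpha\log(b+3)\le D_{\alpha,\meas},
\end{equation}
where $C_\alpha$ depends only on $\alpha$. By \cite{BHT,HT,LHC}, as collected in \cite[Section 4.2.3]{MM},
\begin{equation}\label{eq:hsbd}
D_{\alpha,1}\le D_{\alpha,\hs}\le D_{\alpha,1}+C_\alpha\quad(\alpha<1),\qquad
D_{\alpha,\meas}\le D_{\alpha,\hs}\le D_{\alpha,\alpha}\quad(\alpha>1).
\end{equation}

\begin{cor}\label{cor:meas}
For $\alpha\in(0,1)$ and arbitrary symbols, $D_{\alpha,\meas}^{\reg}=D_{\alpha,\bar\alpha}^{\av}$ and $D_{\alpha,\hs}^{\reg}=D_{\alpha,1}^{\av}$. For $\alpha>1$ and $\rr$ satisfying \eqref{eq:S}, $D_{\alpha,\meas}^{\reg}=D_{\alpha,\hs}^{\reg}=D_{\alpha,\alpha}^{\av}$.
\end{cor}

\begin{proof}
The upper bound on the measured divergence follows from $D_{\alpha,\meas}\le D_{\alpha,\bar\alpha}$ and Theorem \ref{thm:div}. For the lower bound, pass to $Q_n^{(\delta)}$ and $R_n^{(\delta)}$, which cannot increase $D_{\alpha,\meas}$. The resulting states are at least $\delta^{dn^\nu}I$. By \eqref{eq:measbd} and Theorem \ref{thm:div}, $\liminf_nn^{-\nu}D_{\alpha,\meas}(\rho_n\|\sigma_n)$ is at least the value of $D^{\av}_{\alpha,\bar\alpha}$ at $(\q^{(\delta)},\rr^{(\delta)})$. Let $\delta\searrow0$ and use Fatou's lemma. The claims about $D_{\alpha,\hs}$ then follow from \eqref{eq:hsbd}.
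\end{proof}

The next result is not needed for the error exponents. It uses the theory of block generalized locally Toeplitz (GLT) sequences \cite{BGS}, an unbounded version of Lemma \ref{lem:calc}. The sequence $[\ha]_n$ is GLT with symbol $\ha$. Linear combinations, products, inverses (if the symbol is a.e.\ invertible) and continuous functions (of self-adjoint sequences) of GLT sequences are GLT, with the corresponding symbols. A self-adjoint GLT sequence $X_n$ with symbol $\ha$ satisfies $n^{-\nu}\Tr g(X_n)\to\int\Tr g(\ha)$ for every compactly supported continuous $g$.

\begin{prop}
If both $\q$ and $\rr$ satisfy the Szeg\H o condition, then $D_{\alpha,\gamma}^{\reg}=D_{\alpha,\gamma}^{\av}$ for $\gamma\in\{\infty,\geo\}$ and all $\alpha\in(0,1)\cup(1,+\infty)$.
\end{prop}

\begin{proof}
The first two terms of \eqref{eq:psiqf} converge by \eqref{eq:szego}. Writing $\log A=(A\log A)A^{-1}$, we see that $X_n:=\log W_{Q_n}$ and $Y_n:=\log W_{R_n}$ are GLT. Hence so is $G_n:=G_{\alpha,\gamma}(W_{Q_n}\|W_{R_n})$, which is built from exponentials of these by products and positive powers. It follows that the normalized trace of $\log(I+\min\{G_n,e^b\})$ converges to the corresponding integral for each $b$.

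The error made by this truncation is at most $\Tr(\log G_n-b)_+$. Let $c:=1+\alpha$. By the inequalities of Ky Fan and Horn, the sum of the $k$ largest eigenvalues of $\log G_n$ is at most $c(\|X_n\|_{(k)}+\|Y_n\|_{(k)})$, where $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. Therefore
\[
\Tr(\log G_n-b)_+\le c\Tr\Big(|X_n|-\frac b{2c}\Big)_++c\Tr\Big(|Y_n|-\frac b{2c}\Big)_+\le c\Tr g_b(Q_n)+c\Tr g_b(R_n),
\]
where $g_b(y):=(-\log(y(1-y))-b/(2c))_+$ is convex. By Lemma \ref{lem:jensen}, the normalized error is at most $c\int\Tr[g_b(\q)+g_b(\rr)]$. The same bound holds for the truncation error in the integral. It tends to $0$ as $b\to+\infty$ by the Szeg\H o conditions.
\end{proof}

\subsection{Error exponents}

For a test $T_n$, let $\ep_0(T_n):=\Tr\rho_n(I-T_n)$ and $\ep_1(T_n):=\Tr\sigma_nT_n$. Given $r>0$, call a sequence of tests \emph{admissible} if $\liminf_n-n^{-\nu}\log\ep_1(T_n)>r$. As in \cite{MM}, let
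\[
\dir_r:=\sup\lim_{n\to+\infty}-n^{-\nu}\log\ep_0(T_n),\qquad
\scv_r:=\inf\lim_{n\to+\infty}-n^{-\nu}\log(1-\ep_0(T_n)),
\]
where the optimization is over the admissible sequences for which the limit exists. Replacing the limit by $\liminf$ or $\limsup$, and allowing all admissible sequences, defines $\underline\dir_r,\overline\dir_r$ and $\underline\scv_r,\overline\scv_r$. Clearly $\dir_r\le\underline\dir_r\le\overline\dir_r$ and $\underline\scv_r\le\overline\scv_r\le\scv_r$. Let also
\[
e_n(a):=\min_T\{\ep_0(T)+e^{n^\nu a}\ep_1(T)\},\qquad
\beta_n(\ep):=\min\{\ep_1(T):\ep_0(T)\le\ep\}.
\]

The passage from divergences to exponents follows the method of \cite{HMO,MO2}. We give the arguments in full, since here $\psi^{\reg}_{\alpha,1}$ may be infinite, and it need not tend to $0$ at the endpoints of $(0,1)$.

For eigendecompositions $\rho=\sum_i\lambda_i\pr{\phi_i}$ and $\sigma=\sum_j\mu_j\pr{\chi_j}$, the Nussbaum--Szko\l a distributions \cite{NS} are
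\[
p(i,j):=\lambda_i|\ip{\phi_i}{\chi_j}|^2,\qquad\tilde p(i,j):=\mu_j|\ip{\phi_i}{\chi_j}|^2.
\]
They have the same $\psi_{\alpha,1}$ and the same relative entropy as $\rho$ and $\sigma$. In the next lemma, the upper bound is from \cite{Aud}. The lower bound is a known refinement of the one in \cite{NS}; see \cite{JOPS}.

\begin{lemma}\label{lem:oneshot}
For $c>0$ and $\alpha\in(0,1)$, with $0/0:=0$,
\[
\sum_{i,j}\frac{c\,p\tilde p}{p+c\tilde p}\le\min_T\{\ep_0(T)+c\,\ep_1(T)\}\le c^{1-\alpha}\Tr\rho^\alpha\sigma^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
We recall the proof of the lower bound. The minimum is attained at a projection $T$, for which the middle expression equals
\[
\sum_{i,j}\big(\lambda_i|\ip{\phi_i}{(I-T)\chi_j}|^2+c\mu_j|\ip{\phi_i}{T\chi_j}|^2\big).
\]
Now use $\lambda|y|^2+\mu|y'|^2\ge\frac{\lambda\mu}{\lambda+\mu}|y+y'|^2$.
\end{proof}

The following is the usual change of measure from the G\"artner--Ellis theorem.

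\begin{lemma}\label{lem:tilt}
Let $p_n,\tilde p_n$ be probability distributions on finite sets, and let $\psi_n(\alpha):=\log\sum p_n^\alpha\tilde p_n^{1-\alpha}$, the sum being over the common support. Assume that $n^{-\nu}\psi_n$ converges on an open interval $J$ to a finite differentiable function $\psi$. Then for each $\alpha\in J$ there are sets $\Omega_n$ such that $Z_n:=n^{-\nu}\log(p_n/\tilde p_n)$ converges to $\psi'(\alpha)$ uniformly on $\Omega_n$, and
\begin{align*}
-n^{-\nu}\log p_n(\Omega_n)&\to\xi_0(\alpha):=(\alpha-1)\psi'(\alpha)-\psi(\alpha),\\
-n^{-\nu}\log\tilde p_n(\Omega_n)&\to\xi_1(\alpha):=\alpha\psi'(\alpha)-\psi(\alpha).
\end{align*}
\end{lemma}

\begin{proof}
Let $\pi_n:=p_n^\alpha\tilde p_n^{1-\alpha}e^{-\psi_n(\alpha)}$ on the common support. For small $|y|$,
\[
n^{-\nu}\log\mathbb E_{\pi_n}e^{yn^\nu Z_n}\to\psi(\alpha+y)-\psi(\alpha).
\]
By Markov's inequality, $Z_n\to\psi'(\alpha)$ in $\pi_n$-probability. Take $\Omega_n:=\{|Z_n-\psi'(\alpha)|\le\delta_n\}$, with $\delta_n\to0$ so slowly that $\pi_n(\Omega_n)\to1$. The claims follow from $p_n=\pi_ne^{\psi_n(\alpha)+(1-\alpha)n^\nu Z_n}$ and $\tilde p_n=\pi_ne^{\psi_n(\alpha)-\alpha n^\nu Z_n}$.
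\end{proof}

An integral of differentiable convex functions that is finite on an open interval is continuously differentiable there, because the difference quotients are monotone. By Theorem \ref{thm:div}, this applies to $\psi^{\av}_{\alpha,1}$ on $(0,1)$ when $L(\q,\rr)<+\infty$, and to $\psi^{\av}_{\alpha,\alpha}$ on $(1,+\infty)$ under \eqref{eq:S}.

\begin{theorem}\label{thm:direct}
For arbitrary symbols $\q,\rr$, the following identities hold, with infinite values allowed.
\begin{enumerate}
\item For every $a\in\mathbb R$,
\[
\lim_{n\to+\infty}-n^{-\nu}\log e_n(a)=\varphi(a):=\sup_{\alpha\in(0,1)}(1-\alpha)\big[D^{\av}_{\alpha,1}-a\big].
\]
In particular, the Chernoff exponent is $\varphi(0)$.
\item For every $r>0$,
\[
\dir_r=\underline\dir_r=\overline\dir_r=H_r:=\sup_{\alpha\in(0,1)}\frac{\alpha-1}\alpha\big[r-D^{\av}_{\alpha,1}\big].
\]
\item For every $\ep\in(0,1)$, $\lim_{n\to+\infty}-n^{-\nu}\log\beta_n(\ep)=D^{\av}$.
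\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi(\alpha):=\psi^{\av}_{\alpha,1}$, and let $p_n,\tilde p_n$ be the Nussbaum--Szko\l a distributions of $\rho_n,\sigma_n$.

(i) The upper bound in Lemma \ref{lem:oneshot} and Theorem \ref{thm:div} show that the lower limit is at least $\varphi(a)$. This finishes the proof if $L(\q,\rr)=+\infty$. Otherwise, use $e_n(a)\ge\frac12\sum_{\Omega_n}\min\{p_n,e^{n^\nu a}\tilde p_n\}$ with the sets of Lemma \ref{lem:tilt}. For each $\alpha\in(0,1)$, the upper limit is then at most
\[
\max\{\xi_0(\alpha),\xi_1(\alpha)-a\}=(\alpha-1)a-\psi(\alpha)+\max\big\{(1-\alpha)(a-\psi'(\alpha)),\,\alpha(\psi'(\alpha)-a)\big\}.
\]
We have $(\alpha-1)a-\psi(\alpha)\le\varphi(a)$, so it remains to make the last maximum arbitrarily small. The function $\psi'$ is continuous and non-decreasing. If it takes the value $a$, choose that point. If $\psi'<a$ throughout, let $\alpha\nearrow1$, and if $\psi'>a$ throughout, let $\alpha\searrow0$.

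(ii) The tests $T_n=0$ show that $\dir_r\ge0$. Let $0<b<H_r$. Choose $\alpha\in(0,1)$ and $r'>r$ with $(\alpha-1)r'-\psi(\alpha)>\alpha b$. Then $\varphi(r'-b)>b$. By (i), the optimal tests for $e_n(r'-b)$ have $\ep_0\le e^{-n^\nu b}$ and $\ep_1\le e^{-n^\nu r'}$ for large $n$. After multiplying them by $1-e^{-n^\nu b}$, the exponent of $\ep_0$ is exactly $b$. Hence $\dir_r\ge H_r$.

For the converse, assume that $H_r<+\infty$. Since $(\alpha-1)r-\psi(\alpha)\le\alpha H_r$ for all $\alpha$, we have $\varphi(r-H_r)\le H_r$. An admissible sequence satisfies $\ep_1(T_n)\le e^{-n^\nu r'}$ for some $r'>r$ and all large $n$. By (i),
\[
\ep_0(T_n)\ge e_n(r-H_r)-e^{n^\nu(r-H_r)}\ep_1(T_n)\ge e^{-n^\nu(H_r+o(1))}-e^{-n^\nu(H_r+r'-r)}.
\]
Hence $\overline\dir_r\le H_r$.

(iii) By monotone convergence, $D^{\av}_{\alpha,1}\nearrow D^{\av}$ as $\alpha\nearrow1$. So $H_r>0$ whenever $0<r<D^{\av}$, and (ii) shows that the lower limit is at least $D^{\av}$.

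For the converse, assume that $D^{\av}<+\infty$, and consider $Z_n=n^{-\nu}\log(p_n/\tilde p_n)$ under $p_n$. By Theorem \ref{thm:div}(ii), $\mathbb EZ_n\to D^{\av}$. For $a<D^{\av}$ and $\alpha$ close to $1$, Markov's inequality gives
\[
\mathbb P(Z_n<a)\le\exp\big(n^\nu(1-\alpha)(a-D^{\av}_{\alpha,1}+o(1))\big)\to0.
\]
Moreover, $\mathbb E(Z_n)_-\le n^{-\nu}$, since $\log^+y\le y$. These two bounds give $\mathbb E(D^{\av}-Z_n)_+\to0$. As the means converge, $Z_n\to D^{\av}$ in probability. For $a>D^{\av}$, Lemma \ref{lem:oneshot} now yields
\[
\ep+e^{n^\nu a}\beta_n(\ep)\ge e_n(a)\ge\mathbb E\,\frac1{1+e^{n^\nu(Z_n-a)}}\to1.
\]
Thus the upper limit is at most $a$.
\end{proof}

\begin{rem}\label{rem:pure}
If $Q$ and $R$ are projections, then $M_1=(2Q-I)(Q+R-I)$, and \eqref{eq:Kid} gives $M_1^*M_1=K$. For projection-valued symbols we thus get $\psi^{\av}_{\alpha,1}=-L/2$ for all $\alpha\in(0,1)$, where $L=L(\q,\rr)$. The Chernoff exponent is $L/2$. The direct exponent is $+\infty$ for $r<L/2$, and $L/2$ for $r\ge L/2$.
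\end{rem}

\begin{theorem}\label{thm:sc}
Let $\q$ be an arbitrary symbol, and let $\rr$ satisfy \eqref{eq:S}. Then for every $r>0$,
\[
\scv_r=\underline\scv_r=\overline\scv_r=H_r^*:=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big[r-D^{\av}_{\alpha,\alpha}\big].
\]
\end{theorem}

\begin{proof}
Let $\psi(\alpha):=\psi^{\av}_{\alpha,\alpha}$. Monotonicity under measurements gives, for every test and every $\alpha>1$,
\begin{equation}\label{eq:dpi}
\alpha\log(1-\ep_0(T_n))+(1-\alpha)\log\ep_1(T_n)\le\psi_{\alpha,\alpha}(\rho_n\|\sigma_n).
\end{equation}
With Theorem \ref{thm:div}(iii), this implies $\underline\scv_r\ge H_r^*$.

For the opposite bound we use pinching \cite{Hay02} with rounded eigenvalues \cite{TH,MO2}. By \eqref{eq:szego} and \eqref{eq:S}, $\sigma_n\ge\det[R_n(I-R_n)]\,I\ge e^{-Cn^\nu}I$. Round the eigenvalues of $\sigma_n$ up to integer powers of $e$. The resulting operator $\bar\sigma_n$ commutes with $\sigma_n$, satisfies $\sigma_n\le\bar\sigma_n\le e\sigma_n$, and has $v_n=O(n^\nu)$ distinct eigenvalues. Let $\mathcal P_n$ be the pinching by its spectral projections, so that $\rho_n\le v_n\mathcal P_n(\rho_n)$. Measure in a common eigenbasis of $\bar\sigma_n$ and $\mathcal P_n(\rho_n)$, and let $p_n,\tilde p_n$ be the outcome distributions for $\rho_n,\sigma_n$. The operator inequalities above and monotonicity under measurements give
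\[
v_n^{-\alpha}e^{1-\alpha}e^{\psi_{\alpha,\alpha}(\rho_n\|\sigma_n)}\le\sum p_n^\alpha\tilde p_n^{1-\alpha}\le e^{\psi_{\alpha,\alpha}(\rho_n\|\sigma_n)},\qquad\alpha>1.
\]
Thus Lemma \ref{lem:tilt} applies with $J=(1,+\infty)$.

Fix $\alpha>1$ and $b>(r-\xi_1(\alpha))_+$. Accept the null hypothesis with probability $e^{-n^\nu b}$ if the outcome is in $\Omega_n$, and reject it otherwise. These tests are admissible, and the exponent of $1-\ep_0$ is $\xi_0(\alpha)+b$. Since $\alpha\xi_0=(\alpha-1)\xi_1-\psi$, we obtain
\begin{align*}
\scv_r&\le\xi_0(\alpha)+(r-\xi_1(\alpha))_+\\
&=\frac{(\alpha-1)r-\psi(\alpha)}\alpha+\frac{\alpha-1}\alpha(\xi_1(\alpha)-r)_++\frac1\alpha(r-\xi_1(\alpha))_+.
\end{align*}
The first term is at most $H_r^*$. The function $\xi_1$ is continuous and, by convexity of $\psi$, non-decreasing. If it takes the value $r$, the other two terms vanish there. If $\xi_1>r$ throughout, they tend to $0$ as $\alpha\searrow1$. If $\xi_1<r$ throughout, they tend to $0$ as $\alpha\to+\infty$.
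\end{proof}

We now show that the Szeg\H o condition is sharp. The idea is to change $\rr$ on a set that is very small but finely spread, so that a finite cube sees it as a much larger set.

\begin{theorem}\label{thm:sharp}
Assume that $0<\rr<I$ almost everywhere and that \eqref{eq:S} fails. Then for every $\eta\in(0,1)$ there is a symbol $\q$, with $0<\q<I$ almost everywhere, such that for all $\alpha>1$ and $r>0$,
\[
D^{\av}_{\alpha,\alpha}\le\eta,\qquad D^{\reg}_{\alpha,\alpha}=+\infty,\qquad\scv_r=0,\qquad H_r^*\ge r-\eta.
\]
Consequently, for a symbol with $0<\rr<I$ almost everywhere, the conclusion of Theorem \ref{thm:sc} holds for all $\q$ and all $r$ if and only if $\rr$ satisfies \eqref{eq:S}.
\end{theorem}

\begin{proof}
Assume that $\ell:=-\log\det\rr$ is not integrable. If instead $-\log\det(I-\rr)$ is not integrable, the same proof works with every symbol $\ha$ replaced by $I-\ha$, and occupied modes by empty ones.

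Since $\ell\ge0$ is finite almost everywhere, each set $\{\ell>b\}$ carries an infinite integral, and its measure tends to $0$ as $b\to+\infty$. Hence there are sets $E_k$, $k\in\mathbb N$, with
\[
|E_k|\le k^{-2},\qquad\int_{E_k}\ell=2k.
\]
Let $Y_{n,k}:=[1_{E_k}I]_n$, and let $\Pi_{n,k}$ be its spectral projection for the interval $[1/2,1]$. By Lemma \ref{lem:calc}, for fixed $k$,
\[
\|\Pi_{n,k}-Y_{n,k}\|_2^2\le\Tr(Y_{n,k}-Y_{n,k}^2)=o(n^\nu),
\]
so $\Pi_{n,k}\sim1_{E_k}I$. Let $T_{n,k}$ be the projection onto the event that all modes in the range of $\Pi_{n,k}$ are occupied. For every $0\le A\le I$,
\[
\Tr\w_AT_{n,k}=\det(\Pi_{n,k}A\Pi_{n,k}+I-\Pi_{n,k}).
\]
By \eqref{eq:usc}, $\limsup_nn^{-\nu}\log\Tr\sigma_nT_{n,k}\le-2k$. Choose $n_1<n_2<\dots$ such that
\begin{equation}\label{eq:sharp1}
\Tr\sigma_nT_{n,k}\le e^{-kn^\nu},\qquad n\ge n_k.
\end{equation}

Let $\delta_k:=\eta2^{-k}/(2k)$. By Lyapunov's convexity theorem for non-atomic vector measures, there is $F_k\subseteq E_k$ with $\int_{F_k}g=\delta_k\int_{E_k}g$ for $g=\ell$ and for the finitely many functions $g(x)=e^{i\langle j,x\rangle}$ with $\|j\|_\infty<n_{k+1}$. Then $[1_{F_k}I]_n=\delta_kY_{n,k}$ for all $n\le n_{k+1}$. Put $F:=\bigcup_kF_k$ and
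\[
\q:=\tfrac12(I+\rr)\ \text{ on }F,\qquad\q:=\rr\ \text{ outside }F.
\]
For $x\in F$, the matrices $\q(x)$ and $\rr(x)$ commute, and a comparison of eigenvalues gives $\w_{\q(x)}\le e^{\ell(x)}\w_{\rr(x)}$. Therefore $D^{\av}_{\alpha,\alpha}\le\int_F\ell\le\eta$ for all $\alpha>1$, and $H_r^*\ge r-\eta$.

For $n_k\le n<n_{k+1}$, use the test $T_n:=T_{n,k}$. In this range,
\[
Q_n\ge\tfrac12[1_{F_k}I]_n\ge\tfrac14\delta_k\Pi_{n,k},\qquad\Tr\Pi_{n,k}\le2\Tr Y_{n,k}\le2dn^\nu k^{-2}.
\]
Thus
\[
0\le-n^{-\nu}\log\Tr\rho_nT_n\le2dk^{-2}\log(4/\delta_k),
\]
and the right-hand side tends to $0$ as $k\to+\infty$. By \eqref{eq:sharp1}, the sequence $(T_n)$ is admissible for every $r$. Hence $\scv_r=0$, and \eqref{eq:dpi} gives $D^{\reg}_{\alpha,\alpha}=+\infty$.
\end{proof}

By Theorem \ref{thm:direct}(iii), the strong converse property still holds for these pairs above the rate $D^{\av}\le\eta$. It is just not exponential at any rate.

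\subsection{States without gauge invariance}

Let $\gamma_j$, $j\in\mathbb Z^\nu\times\{1,\dots,2d\}$, be the Majorana operators of the lattice, with $\gamma_j\gamma_k+\gamma_k\gamma_j=2\delta_{jk}$. A general quasi-free state $\omega$ is an even state whose moments obey Wick's rule. It is determined by the operator $S_{k,j}:=\frac12\omega(\gamma_j\gamma_k)$, which satisfies $0\le S\le I$. If $\omega$ is translation-invariant, then $S$ is given by a $2d\times2d$ symbol, which we call the \emph{Majorana symbol} of $\omega$.

\begin{theorem}\label{thm:gauge}
Let $\rho_n,\sigma_n$ be the restrictions to $\Lambda_n$ of two translation-invariant, not necessarily gauge-invariant, quasi-free states with Majorana symbols $\q,\rr$. Then Theorems \ref{thm:div}, \ref{thm:direct} and \ref{thm:sc} hold under the same assumptions on $\q$ and $\rr$, with every $\Delta^{\av}$ replaced by $\frac12\Delta^{\av}$.
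\end{theorem}

\begin{proof}
We use the standard doubling trick; cf.\ \cite{Araki}. Let $\Theta$ be the parity operator of the cube. On two copies of the Fock space of the cube, put
\[
\gamma_j':=\gamma_j\otimes I,\qquad\gamma_j'':=\Theta\otimes\gamma_j,\qquad b_j:=\tfrac12(\gamma_j'+i\gamma_j'').
\]
The $b_j$ satisfy the canonical anti-commutation relations and generate the full matrix algebra. Since $\rho_n$ is even, $\rho_n\otimes\rho_n$ obeys Wick's rule for the $\gamma_j',\gamma_j''$, with no correlations between the two families. The expectation of $b_jb_k$ is $0$, and that of $b_j^*b_k$ is $\frac12\Tr\rho_n\gamma_j\gamma_k$. The same holds for $\sigma_n$. Hence a single unitary maps $\rho_n\otimes\rho_n$ to $\w_{Q_n}$ and $\sigma_n\otimes\sigma_n$ to $\w_{R_n}$.

By additivity, $\Delta(\rho_n\|\sigma_n)=\frac12\Delta(\w_{Q_n}\|\w_{R_n})$ for all the divergences in Theorem \ref{thm:div}, which gives that theorem. The proofs of Theorems \ref{thm:direct} and \ref{thm:sc} use only these limits, the properties of the integrals as functions of $\alpha$, and, for the latter, a bound $\sigma_n\ge e^{-Cn^\nu}I$. This bound is inherited from $\w_{R_n}$.
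\end{proof}

\section{Super-exponential state discrimination}\label{sec:super}

Following \cite{BMMZ}, we say that two states can be discriminated super-exponentially if there are tests $T_n$ for which both $-n^{-\nu}\log\ep_0(T_n)$ and $-n^{-\nu}\log\ep_1(T_n)$ tend to $+\infty$.

\begin{cor}\label{cor:super}
Two translation-invariant quasi-free states with symbols $\q,\rr$ (Majorana symbols, in the absence of gauge invariance) can be discriminated super-exponentially if and only if
\[
\int\log\det\big[I-(\q(x)-\rr(x))^2\big]\,dx=-\infty.
\]
\end{cor}

\begin{proof}
By Theorems \ref{thm:direct}(i) and \ref{thm:gauge}, the property is equivalent to $\inf_{\alpha\in(0,1)}\psi^{\av}_{\alpha,1}=-\infty$. If $L(\q,\rr)=+\infty$, then $\psi^{\av}_{\alpha,1}=-\infty$ for every $\alpha$ by Theorem \ref{thm:div}(i). Otherwise it is a finite convex function on a bounded interval, and so it is bounded below.
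\end{proof}

The sufficient conditions of \cite{BMMZ} and \cite[Section 5]{MM} force $\q-\rr$ to have the eigenvalue $-1$ on an interval, and the latter also require Lipschitz continuity there. By Corollary \ref{cor:super}, an eigenvalue $\pm1$ on any set of positive measure is enough, with no regularity. Even this is not necessary. For $\nu=d=1$, take $\q(x)=e^{-1/|x|}$ on $[-\pi,\pi)$ and $\rr=1-\q$. Both symbols lie strictly between $0$ and $1$ except at $x=0$, and $L(\q,\rr)=+\infty$.

\end{document}
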